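# Exactness and Worst-Case Losses of Inscribed-Box Models for Reserve Deliverability

Claude

*Autonomous unpublished manuscript*

## Abstract

Reserves traded across zones are deliverable if the grid can accommodate every pattern of activation. The exact model of this requirement has exponentially many scenarios, and Madani, Ruan and Papavasiliou recently proposed a compact inner approximation of it, IBME. We study on which networks IBME loses nothing, and how much it can lose elsewhere. We first show, for arbitrary power transfer distribution factors, that IBME is exact for all transmission margins if and only if it coincides with an explicit outer approximation that checks one line at a time. We then classify DC networks. When every line is critical, IBME is exact if and only if each block of the network is the star–mesh transform of a star. For a prescribed set of critical lines, it is exact for all susceptances if and only if no block with four or more buses contains two of them. An IBME clearing with a single congested line is always optimal for the exact model. Finally, with $n$ zones, IBME attains at least a fraction $1/(n-2)$ of the optimal welfare, and this bound is tight. Two critical lines already suffice to bring the fraction down to $2/(n-3)$, with no gain at all from cross-zonal exchanges.

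## 1 Introduction

### 1.1 Context and Contributions

A System Operator that buys balancing capacity abroad must be able to activate it, whatever the other operators do. In a meshed grid this is not automatic, because one activation may depend on a counterflow created by another.

Madani et al. (2026) express this requirement as a stochastic program, SP, with one scenario for each set of zones. They study two inner approximations. IBBE, which originates in industry practice (N-SIDE, 2022), splits an exchange into bilateral trades. IBME splits it into trades with one importer and any number of exporters. On ten instances from the European CORE region, IBME captures between 83.86% and 99.79% of the value of cross-zonal exchanges. Van Caelenberg et al. (2026) measure the cost of the bilateral method on a British test system. These comparisons rest on examples and experiments. We ask which property of the network decides whether IBME is exact, and what can be guaranteed when it is not.

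A small example shows the difficulty. Consider a ring $A,B,C,D$ with equal reactances, with margins of 100 MW from $A$ to $B$ and 150 MW from $D$ to $C$. In terms of net positions $x$, the constraints are
$$\tfrac34x_A+\tfrac14x_C+\tfrac12x_D\le100,\qquad \tfrac14x_A-\tfrac14x_C+\tfrac12x_D\le150 .$$
Let $A$ and $B$ each export 600 MW of reserve, and let $C$ and $D$ each import 600 MW. This is deliverable. If only $C$ activates, $B$ serves it. If only $D$ activates, $A$ supplies 400 MW and $B$ supplies 200 MW. If both activate, both flows vanish. IBME, however, amounts to assigning each MW of supply to one importer in advance. The second constraint prevents $C$ from being assigned any supply from $A$, and the first limits $D$ to $533\frac13$ MW of it. IBME therefore rejects the exchange.

Two bodies of work are close to our question. The first concerns affine decision rules (Ben-Tal et al., 2004), of which IBME turns out to be an instance. Such rules are exact on simplices (Bertsimas and Goyal, 2012). Leclère (2026) proves that they are exact for all affine right-hand sides if and only if the uncertainty set is a simplex or a certain dual cone is simplicial. He notes that this condition need not be necessary when the right-hand sides are restricted, as they are here by the physics of the grid.

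The second concerns stochastic orders. When all margins are zero, SP compares imports with exports in the lift zonoid order (Koshevoy and Mosler, 1998), and IBME compares them in the convex order (Blackwell, 1953). These orders agree on the line and differ in the plane, see Bertschinger and Rauh (2014), Pinelis (2025) and Guéant (2026). This explains why one and two critical lines behave differently. To our knowledge, the exactness criterion, the network classifications and the welfare ratios below are new.

The paper is organized as follows.

Section 2 recalls the models and introduces a compact outer approximation, CLIP.

Section 3 contains the general criterion, which holds for any zonal network model: if IBME always equals SP, then both always equal CLIP (Theorem 1).

Section 4 proves exactness for one critical line, derives an optimality certificate from it, and identifies an obstruction involving two lines.

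Section 5 classifies the DC networks on which IBME is exact, first for given susceptances (Theorem 2) and then for a given set of critical lines (Theorem 3).

Section 6 determines the worst-case welfare of IBME (Theorem 4), and shows that two critical lines are almost as harmful as any number of them (Theorem 5).

Section 7 concludes.

## 2 Reserve Deliverability between an Inner and an Outer Model

### 2.1 Models, Notation and Terminology

We consider upward reserves and a fixed energy schedule. Let $N$ be the set of zones and $n=|N|$. An *exchange* is a vector $x\in\mathbb R^N$ of reserve net positions with $\sum_zx_z=0$. Zone $z$ is an *importer* if $x_z<0$ and an *exporter* if $x_z>0$. We write $e_z$ for unit vectors and $r_+=\max(r,0)$. For a vector $g$ and a scalar $t$, the vectors $\min(g,t)$ and $|g-t|$ are formed entry by entry.

Each critical line $k\in CNE$ has a row $h_k\in\mathbb R^N$ of power transfer distribution factors (PTDFs), and margins $F_k^+,F_k^-\in[0,\infty]$. An infinite margin stands for an absent constraint. An exchange $y$ is *feasible* if $-F_k^-\le h_k\cdot y\le F_k^+$ for all $k$.

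Given an exchange $x$, a *response* to the scenario $S\subseteq N$ is an exchange $y$ such that

- $y_z=x_z$ for importers in $S$,
- $y_z=0$ for importers outside $S$,
- $0\le y_z\le x_z$ for all other zones.

The set $SP(F)$ consists of the exchanges for which every scenario has a feasible response. By the Netting Lemma of Madani et al. (2026), which allows local supply and demand to be cancelled against each other, this is their set $Proj_{nr}(XSP)$. They call $F$ a vector of *secure capacities* for $x$ when $x\in SP(F)$.

A *pattern* is an exchange with at most one importer. A *decomposition* of $x$ is a finite family of patterns $x^i$ with sum $x$. The set $IBME(F)$ consists of the exchanges having a decomposition with
$$\sum_i(\pm h_k\cdot x^i)_+\le F_k^\pm\qquad\forall k\in CNE. \tag{IBME}$$
The set $IBBE(F)$ is defined in the same way with bilateral patterns, which have at most two nonzero entries. Madani et al. (2026) prove that $IBBE(F)\subseteq IBME(F)\subseteq SP(F)$, and that IBME is equivalent to a linear program of polynomial size, FIBME.

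As in their paper, an order book consists of supply offered at zero cost and demand bids with nonnegative values. Welfare is the value of the accepted demand. We denote by $Welfare_{NCBC}$ the optimal welfare when $x=0$ is imposed. Their *value capture* for IBME is
$$U=\frac{Welfare_{IBME}-Welfare_{NCBC}}{Welfare_{SP}-Welfare_{NCBC}}.$$

**Definition 1 (Exactness).** IBME is *exact* for the rows $(h_k)_{k\in CNE}$ if $IBME(F)=SP(F)$ for all finite margins $F\ge0$. Exactness of IBBE is defined likewise.

Since there are finitely many scenarios, any $x\in SP(F)$ also lies in $SP(F')$ for some finite $F'\le F$. Exactness therefore extends to infinite margins, and is preserved when lines cease to be critical.

Exactness is also equivalent to equality of welfare for all margins and order books. Indeed, if $x\in SP(F)\setminus IBME(F)$, offer precisely the exports of $x$ and demand precisely its imports, at unit value. Only $x$ serves all this demand.

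### 2.2 Two Key Properties

The first lemma describes SP without scenarios. For $\mu\in\mathbb R^{CNE}$, and with the convention $0\cdot\infty=0$, let
$$g^\mu=\sum_k\mu_kh_k,\qquad R(\mu)=\sum_k\big[(\mu_k)_+F_k^++(-\mu_k)_+F_k^-\big].$$

**Lemma 1 (Clipping Lemma).** An exchange $x$ belongs to $SP(F)$ if and only if
$$\min(g^\mu,t)\cdot x\le R(\mu)\qquad\forall\mu\in\mathbb R^{CNE},\ t\in\mathbb R. \tag{1}$$

*Proof.* See Appendix A. ∎

The second lemma identifies IBME with linear activation rules.

**Lemma 2 (Linear Activation Lemma).** An exchange $x$ belongs to $IBME(F)$ if and only if there are patterns $x^l$, one for each importer $l$, such that $\sum_{l\in S}x^l$ is a feasible response to $S$ for every set $S$ of importers. These patterns sum to $x$.

*Proof.* See Appendix A. ∎

### 2.3 The Outer Approximation CLIP

We now keep only those inequalities (1) that involve a single line. Define
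$$W_k^\pm(x)=\max_t\ \min(\pm h_k,t)\cdot x .$$
The function being maximized is piecewise linear in $t$. It equals $0$ for small $t$ and $\pm h_k\cdot x$ for large $t$. Hence $W_k^\pm(x)\ge(\pm h_k\cdot x)_+$, and the maximum is attained at an entry of $\pm h_k$. The condition $W(x)\le F$ thus reads
$$\sum_z\min(\pm h_{kz},\pm h_{kl})\,x_z\le F_k^\pm\qquad\forall k\in CNE,\ l\in N. \tag{CLIP}$$
These inequalities define an ordinary flow-based domain $CLIP(F)$, with no auxiliary variables. By Lemma 1,
$$IBME(F)\subseteq SP(F)\subseteq CLIP(F). \tag{2}$$

Applying Lemma 1 with all margins but one infinite shows that $W_k^\pm(x)$ is the smallest value of $F_k^\pm$ in any vector of secure capacities for $x$. So $x$ has a componentwise *least* vector of secure capacities if and only if $x\in SP(W(x))$.

From $\min(-h,-t)=\min(h,t)-h-t$ we get $W_k^-(x)=W_k^+(x)-h_k\cdot x$. The two left-hand sides of (IBME) differ by the same amount. We call a decomposition *tight for $k$* if
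$$\sum_i(h_k\cdot x^i)_+\le W_k^+(x).$$
The corresponding inequality with $W_k^-(x)$ then holds as well.

## 3 A General Exactness Theorem

SP is more flexible than IBME because it may use the same supply differently in different scenarios. The theorem below says that this flexibility matters, for suitable margins, as soon as the choice of a decomposition involves a tradeoff between lines. In other words, the first inclusion in (2) cannot always be an equality unless the second one is too.

**Theorem 1.** For arbitrary rows $(h_k)_{k\in CNE}$, the following are equivalent.

(a) IBME is exact.

(b) $IBME(F)=SP(F)=CLIP(F)$ for all margins $F$.

(c) Every exchange has a decomposition that is tight for all critical lines simultaneously.

*Proof.* See Appendix A. ∎

The proof exploits a symmetry that IBME has and SP in general lacks. For a given exchange, a limit on one direction of a line restricts the decompositions in the same way as a suitable limit on the other direction. If IBME is exact, Lemma 1 therefore gives $2^{|CNE|}$ descriptions of the same polyhedral cone. A facet that occurs in all of them can involve only one line.

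## 4 Exactness with One Critical Line and an Obstruction with Two

The following construction adapts the mean-preserving spreads of Rothschild and Stiglitz (1970) to nonzero margins. Related one-dimensional transport problems are studied by Gozlan et al. (2018).

**Proposition 1.** IBME is exact when there is a single critical line.

*Proof.* We construct a tight decomposition of $x$. Let $t_0<\dots<t_s$ be the distinct entries of the row $h$. For an exchange $y$, put $G_y(t)=\min(h,t)\cdot y$. Then $G_y(t_0)=0$ and
$$G_y(t_i)-G_y(t_{i-1})=(t_i-t_{i-1})\sum_{z:\,h_z\ge t_i}y_z .$$
If $G_y$ vanishes at every $t_i$, then $y$ sums to zero on each level set of $h$. Such a $y$ is a sum of bilateral patterns with zero flow. This settles the case $s=0$.

For $s\ge1$, choose zones $z_i$ with $h_{z_i}=t_i$. Put $d^i=(e_{z_i}-e_{z_{i-1}})/(t_i-t_{i-1})$ for $1\le i\le s$, and $d^{s+1}=0$. For $i\le s$ we have $h\cdot d^i=1$, and $G_{d^i}(t_j)$ equals $1$ if $j\ge i$ and $0$ otherwise. With $W=W^+(x)$, define
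$$x'=Wd^1+\sum_{i=1}^s\big(W-G_x(t_i)\big)(d^{i+1}-d^i).$$
All coefficients are nonnegative, and $d^{i+1}-d^i$ is a pattern with importer $z_i$. The first term has flow $W$, and no other term has positive flow. Finally $G_{x'}(t_j)=G_x(t_j)$ for every $j$, so $x-x'$ is a sum of patterns with zero flow. ∎

This yields a test that can be read off a market result.

**Corollary 1 (Optimality Certificate).** Consider an optimal clearing under FIBME and an optimal dual solution. Let $K^*$ be the set of lines with a nonzero shadow price. If IBME is exact for the rows in $K^*$, in particular if $|K^*|\le1$, then the clearing is optimal for SP.

*Proof.* Removing the margins of the lines outside $K^*$ leaves the optimal value of FIBME unchanged. By exactness, this value equals that of SP with the same margins removed, which is at least $Welfare_{SP}$. The clearing is feasible for SP by (2). ∎

We next isolate the mechanism behind the ring example. A *rescaling* of a row is a nonzero multiple of it plus a constant vector. If $a$ is a rescaling of $h_k$ and $r\ge0$, the constraint $a\cdot y\le r$ is a margin on one direction of line $k$.

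**Lemma 3 (Four-Zone Obstruction).** Let $a$ and $b$ be rescalings of two critical rows. Suppose that there are zones $p,q,i,j$ and numbers $\tau_i,\tau_j\in(0,1)$ with
$$a_p=b_p=0,\qquad a_q=b_q=1,\qquad a_i<\tau_i<b_i,\qquad b_j<\tau_j<a_j .$$
Then IBME is not exact, and some exchange has no least vector of secure capacities.

*Proof.* For $l\in\{i,j\}$ let $x^l=(1-\tau_l)e_p+\tau_le_q-e_l$. Put $x=x^i+x^j$ and $d=e_q-e_p$, so that $a\cdot d=b\cdot d=1$. Every response to $\{l\}$ has the form $x^l+rd$, and every small $|r|$ gives a response. The numbers
$$\alpha=a\cdot x^i,\qquad\gamma=b\cdot x^j,\qquad\delta=-b\cdot x^i$$
are positive, while $a\cdot x^j<0$. Let $\varepsilon>0$ be small.

First impose only $a\cdot y\le\alpha-\varepsilon$ and $b\cdot y\le\gamma-\varepsilon$. The responses $0$, $x^i-\varepsilon d$, $x^j-\varepsilon d$ and $x$ are feasible, so $x\in SP(F)$. A linear rule would consist of $x^i+rd$ and $x^j-rd$. Their feasibility requires both $r\le-\varepsilon$ and $r\ge\varepsilon$. By Lemma 2, $x\notin IBME(F)$.

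Now impose instead $a\cdot y\le\alpha-\varepsilon$ and $-b\cdot y\le\delta-\varepsilon$. Under either constraint alone, $x$ is deliverable: use the responses $0$, $x^j$, $x$, together with $x^i-\varepsilon d$ or $x^i+\varepsilon d$ respectively. Hence $W(x)\le F$. Under both constraints, a response $x^i+rd$ again needs $r\le-\varepsilon$ and $r\ge\varepsilon$. So $x\notin SP(F)$, and therefore $x\notin SP(W(x))$. ∎

## 5 Classification of DC Networks

In this section the zones are the buses of a connected simple graph, whose lines have susceptances $\beta_{uv}>0$. We put $\beta_{uv}=0$ for absent lines. Let $L$ be the weighted Laplacian, and let $\theta^{uv}$ solve $L\theta^{uv}=e_u-e_v$. By symmetry of $L$, the PTDF row of line $uv$ is a rescaling of $\theta^{uv}$, and
$$T(uv,zw):=\theta^{uv}_z-\theta^{uv}_w=\theta^{zw}_u-\theta^{zw}_v .$$
Two lines *interact* if $T(uv,zw)\ne0$, that is, if a transfer between the ends of one puts flow on the other.

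A *block* is a bridge or a maximal 2-connected subgraph. For a bus $z$ of a block $B$, let $N_B(z)$ be the set of buses that stay connected to $z$ when the lines of $B$ are removed. These sets partition $N$. We use three standard facts, see Guo et al. (2021) for the first and the third.

- **(N1)** An exchange supported in $B$ has angles that are constant on each $N_B(z)$. It loads only the lines of $B$, and does so as if $B$ stood alone. In particular, lines of different blocks do not interact.
- **(N2)** All entries of $\theta^{uv}$ lie between $\theta^{uv}_v$ and $\theta^{uv}_u$. If $z\ne u,v$ is in the block of line $uv$, then $\theta^{uv}_v<\theta^{uv}_z<\theta^{uv}_u$. This is the maximum principle: after $u$ and $v$ are deleted, the component of $z$ is adjacent to both.
- **(N3)** Two lines of the same block interact for almost all susceptances. Indeed, $T$ is a rational function of the susceptances, and it is nonzero on a connected spanning subgraph whose only cycle contains both lines.

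**Lemma 4 (Block Lemma).** If IBME is exact on each block, taken alone with its own critical lines, then it is exact on the network.

*Proof.* Given $x$, let $\bar x^B$ be the exchange supported in $B$ whose entry at $z$ is the total of $x$ over $N_B(z)$. By (N1), the row of any line $k$ of $B$ is constant on each $N_B(z)$. So $\bar x^B$ and $x$ put the same flow on $k$, and $W^+_k(\bar x^B)=W^+_k(x)$.

It follows that $x=\sum_B\bar x^B$, since both sides produce the same flows. By Theorem 1, each $\bar x^B$ has a decomposition within $B$ that is tight for the critical lines of $B$. Its patterns load no other block. The union of these decompositions is therefore tight for every critical line. ∎

**Definition 2 (Star–Mesh Block).** A block is a *star–mesh block* if it is a complete graph and there are numbers $\omega_z>0$ with $\beta_{uv}=\omega_u\omega_v$ for all its lines.

These are the networks obtained from a star by eliminating its central bus (see Dörfler and Bullo, 2013). Every bridge is of this type. So is every triangle, with $\omega_1=\sqrt{\beta_{12}\beta_{13}/\beta_{23}}$ and similarly for the other two buses.

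**Theorem 2.** Fix the susceptances, and let every line be critical. The following are equivalent.

(a) IBME is exact.

(b) Every exchange has a least vector of secure capacities.

(c) No two lines without a common bus interact.

(d) Every block is a star–mesh block.

*Proof.* (a) ⇒ (b). By Theorem 1, $x\in CLIP(W(x))=SP(W(x))$.

(b) ⇒ (c). Suppose that disjoint lines $uv$ and $zw$ interact. By (N1) they lie in one block. After swapping $z$ and $w$ if necessary, $T(uv,zw)>0$. Rescale $\theta^{uv}$ and $\theta^{zw}$ to rows $a$ and $b$ that equal $0$ at $v$ and $1$ at $u$. Both scale factors are positive, so (N2) gives
$$0<a_z<1<b_z,\qquad b_w<0<a_w<1 .$$
Lemma 3 applies with $(p,q,i,j)=(v,u,z,w)$, contradicting (b).

(c) ⇒ (d). Let $B$ be a block with at least three buses, let $uv$ be one of its lines, and write $\theta=\theta^{uv}$. By (c), only lines meeting $u$ or $v$ carry flow. At any other bus $z$ of $B$, Kirchhoff's law therefore reads
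$$\beta_{uz}(\theta_u-\theta_z)=\beta_{vz}(\theta_z-\theta_v). \tag{3}$$
Both differences are positive by (N2). Thus $z$ is adjacent to $u$ if and only if it is adjacent to $v$. As this holds for every line of the connected graph $B$, the block is complete.

The buses of $B$ other than $u,v$ are now joined to one another by lines without flow, so they share one angle. By (3), $\beta_{uz}/\beta_{vz}$ does not depend on $z$. This is the classical Wheatstone condition $\beta_{uz}\beta_{vw}=\beta_{uw}\beta_{vz}$ for distinct $u,v,z,w$.

Fix a bus $1$ of $B$. The condition shows that, for distinct $u,v\ne1$, the ratio $\beta_{uv}/(\beta_{1u}\beta_{1v})$ is unchanged when one of $u,v$ is replaced. It is therefore a constant, which we write as $\omega_1^{-2}$. Setting $\omega_z=\beta_{1z}/\omega_1$ for $z\ne1$ gives the product form.

(d) ⇒ (a). By Lemma 4 it suffices to treat one star–mesh block. Let $\Omega=\sum_z\omega_z$. An exchange $x$ has angles $x_z/(\Omega\omega_z)$, so line $uv$ has the row $h=(\omega_ve_u-\omega_ue_v)/\Omega$.

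For $x\ne0$, let $V$ be its total export. Serve each importer $l$ pro rata, using the pattern $x^l=|x_l|\,(x_+/V-e_l)$. If $u$ and $v$ are both importers, only $x^v$ has positive flow on $uv$, and this flow is
$$\omega_u|x_v|/\Omega=\min(h,0)\cdot x\le W^+(x).$$
Otherwise the flows $h\cdot x^l$ are all nonnegative or all nonpositive, and their positive parts add up to $(h\cdot x)_+\le W^+(x)$. The decomposition is thus tight for every line, and Theorem 1 applies. ∎

The exact networks are therefore those that become radial when each block is replaced by an electrically equivalent star. In particular, IBME is inexact on every ring with at least four buses, whatever its reactances.

We now let the critical lines be an arbitrary subset, and ask when the topology alone guarantees exactness.

**Theorem 3.** Fix the graph and the set of critical lines.

(a) IBME is exact for all susceptances if and only if every block with at least four buses contains at most one critical line.

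(b) For any susceptances, IBBE is exact if and only if every critical line is a bridge.

*Proof.* (a) Sufficiency follows from Lemma 4, using Theorem 2 for bridges and triangles and Proposition 1 for larger blocks.

For necessity, let a block $B$ with at least four buses contain two critical lines. If they are disjoint, (N3) lets us make them interact. Lemma 3 then applies as in the proof of Theorem 2.

Otherwise the lines are $uv$ and $uw$. Since $B-u$ is connected, some bus $z\notin\{u,v,w\}$ of $B$ is adjacent to $v$ or $w$, say to $v$. Rescale $\theta^{uv}$ to $f$ with $f_u=0$, $f_v=1$, and rescale $\theta^{uw}$ to $g$ with $g_u=0$, $g_w=1$. By (N2), the entries $f_w,f_z,g_v,g_z$ lie in $(0,1)$. Kirchhoff's law at $w$ and at $z$ gives
$$f_w\le1-\frac{\beta_{uw}}{\sum_l\beta_{lw}},\qquad f_z\ge\frac{\beta_{vz}}{\sum_l\beta_{lz}} .$$
Taking $\beta_{vz}$ large therefore ensures $f_w<f_z$. By (N3), a small perturbation also makes $uw$ and $vz$ interact, so that $g_v\ne g_z$.

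- If $g_v<g_z$, take $a=f/f_z$ and $b=g/g_z$. Then $0<a_w<1<b_w$ and $0<b_v<1<a_v$. Lemma 3 applies with $(p,q,i,j)=(u,z,w,v)$.
- If $g_v>g_z$, take $a=(f-f_w)/(f_z-f_w)$ and $b=(1-g)/(1-g_z)$. Then $a_u<0$, $b_u>1$ and $0<b_v<1<a_v$. Lemma 3 applies with $(p,q,i,j)=(w,z,u,v)$.

(b) Suppose that every critical line is a bridge, and write $x=\sum_B\bar x^B$ as in Lemma 4. For a bridge, $\bar x^B$ is bilateral. Split the other terms arbitrarily into bilateral patterns within their blocks. The resulting decomposition is tight for all critical lines, so $CLIP(F)\subseteq IBBE(F)$.

Conversely, let a critical line $uv$ share its block with a third bus $z$. By (N2), some pattern imports at $z$ from $u$ and $v$ with zero flow on $uv$. It is deliverable when both margins of $uv$ are zero and all others are infinite. Under these margins, IBBE allows trades only between buses with equal entries of $\theta^{uv}$, and so excludes this pattern. ∎

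By part (a), the certificate of Corollary 1 applies on a DC network whenever each block with four or more buses has at most one line with a nonzero shadow price.

## 6 Worst-Case Welfare and Value Capture

We return to arbitrary rows. The lower bound below is an averaging argument, in the spirit of the simplex result of Bertsimas and Goyal (2012).

**Theorem 4.** For $n\ge3$ zones, and for all rows, margins and order books,
$$Welfare_{IBME}\ge\frac{Welfare_{SP}}{n-2}.$$
For every $n\ge3$, equality holds on an instance with positive welfare.

*Proof.* Let $x$ be the exchange of an optimal SP clearing. If $x$ has at most one exporter, the responses are unique and form a linear rule, so $x\in IBME(F)$ by Lemma 2.

Otherwise $x$ has $m\le n-2$ importers. Let $y^l$ be a feasible response to $\{l\}$, and put $x'=\frac1m\sum_ly^l$. The patterns $y^l/m$ satisfy (IBME). We have $x'_z=x_z/m$ for importers, and $0\le x'_z\le x_z$ elsewhere. In importing zones, divide all accepted quantities by $m$. In the other zones, keep the accepted demand and reduce supply by $x_z-x'_z$. This clearing has exchange $x'$ and retains at least a fraction $1/m$ of the welfare.

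For equality, take $m=n-2$ zones $l$, each with a unit demand of value one. Add a zone $p$ with supply $1$ and a zone $q$ with supply $m-1$. Impose $y_p+y_l\ge0$ for every $l$. SP serves all the demand, by answering each nonempty set $S$ of importers with $y_p=1$ and $y_q=|S|-1$. A linear rule must satisfy $x^l_p\ge|x_l|$ for every importer. The welfare of IBME is therefore at most $x_p\le1$. ∎

This instance uses $n-2$ constraints. In view of Proposition 1, one might hope for a guarantee that depends only on the number of critical lines. There is none, even on physical networks.

**Theorem 5.** For every $m\ge2$, there is a DC network with $n=2m+3$ buses and two critical lines, together with margins and an order book, such that
$$Welfare_{SP}\ge m,\qquad Welfare_{IBME}=Welfare_{NCBC}=1 .$$
Hence IBME attains at most a fraction $2/(n-3)$ of the optimal welfare, and its value capture is $U=0$.

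The construction contains one scarce unit of supply, which each of $m$ importers needs when it activates alone. SP shares this unit among them, while IBME must divide it.

*Proof.* The buses are $0,1,\dots,2m$ and two further buses $*$ and $o$. Attach to them the vectors
$$A_j=(1,j,j^2),\qquad A_*=(0,0,-1),\qquad A_o=(m+1)\sum_{j\text{ even}}A_j+A_*-\sum_{j\text{ odd}}A_j .$$

*Step 1: a representation.* We claim that, for every set $S$ of odd buses,
$$\sum_{j\in S}A_j=\sum_{j\text{ even}}\xi_jA_j+\xi_*A_*\quad\text{with }0\le\xi_j\le m, \tag{4}$$
where $\xi_*=1$ if $|S|=1$ and $\xi_*=0$ otherwise.

The empty set is trivial. For a singleton, use $A_j=\frac12(A_{j-1}+A_{j+1})+A_*$. For $|S|\ge2$, the uniform distribution on $S$ has variance
$$\frac1{2|S|^2}\sum_{i,j\in S}(i-j)^2\ge2\Big(1-\frac1{|S|}\Big)\ge1 .$$
Consider two other distributions with the same mean. One is supported on two consecutive even numbers, and has variance at most $1$. The other is supported on $\{0,2m\}$, and has the largest variance possible on $[0,2m]$ for this mean. A mixture of the two matches the mean and variance of $S$. Multiplying it by $|S|\le m$ gives (4).

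*Step 2: the network.* Call $0$, $2m$ and $*$ the *hubs*. Their vectors form a basis of $\mathbb R^3$, in which all the other vectors have positive coordinates. For $0<j<2m$, this follows from
$$A_j=\Big(1-\frac j{2m}\Big)A_0+\frac j{2m}A_{2m}+j(2m-j)A_* .$$
For $A_o$, it follows by applying (4) to the set of all odd buses.

Join each non-hub bus $z$ to the three hubs, with the coordinates of $A_z$ as susceptances. Let $\kappa_z$ be the sum of these coordinates, and put $\kappa_z=1$ for hubs. Finally, join $*$ to $0$ and to $2m$ by two lines of unit susceptance. These are the critical lines, and all their margins are zero.

For a vector $y$ of injections, write $\xi_z=y_z/\kappa_z$. Feasibility means that the hubs share an angle, which we may take to be $0$. Each non-hub bus then has angle $\xi_z$, and Kirchhoff's laws at the hubs are the three coordinates of
$$\sum_z\xi_zA_z=0. \tag{5}$$
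Conversely, if (5) holds, these angles solve the power flow equations. So $y$ is a feasible exchange if and only if (5) holds.

*Step 3: the order book.* Each even bus $j$ offers $(m+1)\kappa_j$. Each odd bus $j$ demands $\kappa_j$ at value $1/\kappa_j$ per unit. Bus $o$ demands $\kappa_o$ at value zero. Bus $*$ offers one unit and demands one unit at value one. Clearly $Welfare_{NCBC}=1$.

*Step 4: the welfare of SP.* Accept every bid except the demand at $*$. This gives welfare $m$, and the resulting exchange $x$ satisfies (5) by the definition of $A_o$. For a set $S$ of odd buses, (4) provides a feasible response. For a set $S$ of importers containing $o$, use $x-y$, where $y$ is the response to the complementary set of importers. Hence $x\in SP(F)$.

*Step 5: the welfare of IBME.* Define a sublinear function on $\mathbb R^3$ by
$$\varphi(c_1,c_2,c_3)=\max\Big(0,\ \max_{i\in\{1,3,\dots,2m-1\}}\big[(1-i^2)c_1+2ic_2-c_3\big]\Big).$$
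At $A_j$ the bracket equals $1-(j-i)^2$. So $\varphi(A_j)$ is $1$ for odd $j$ and $0$ for even $j$. Moreover $\varphi(A_*)=1$ and $\varphi(A_o)\ge0$.

Since the margins are zero, each pattern in an IBME decomposition satisfies (5) by itself. If its importer is $l$, then $|\xi_l|A_l=\sum_{z\ne l}\xi_zA_z$, and sublinearity gives $\sum_z\xi_z\varphi(A_z)\ge0$. Summing over patterns, this inequality holds for every exchange in $IBME(F)$.

In any clearing we have $\xi_o\le0$ and $\xi_*\le1-d_*$, where $d_*$ is the demand accepted at $*$. Therefore
$$\sum_{j\text{ odd}}(-\xi_j)+d_*\le\xi_*+d_*\le1 .$$
The left-hand side is the welfare. ∎

Zero margins are not essential. The optimal values of SP and FIBME are continuous in $F\ge0$, and homogeneous in margins and bid quantities together. Both ratios are thus approached with margins of 1 MW in each direction and sufficiently large bids.

When there are few critical lines, this loss can be avoided at polynomial cost.

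**Proposition 2.** If the critical rows have rank $r$, the linear program SP of Madani et al. (2026) remains exact when restricted to at most $2\sum_{i=0}^r\binom{n-1}i$ scenarios, chosen independently of margins and order books. For two lines, $n^2-n+2$ scenarios suffice.

*Proof.* Keep the scenarios of the form $S=\{z:g^\mu_z<t\}$. These are the subsets that open halfspaces cut from $n$ points of $\mathbb R^r$, and the stated number is the bound of Cover (1965) on such subsets. In the linear program, the second-stage net positions $y$ of scenario $S$ form a feasible exchange with $y_z\le x_z$ on $S$ and $y_z\ge0$ outside $S$. The derivation of (1) in Appendix A uses nothing else. By Lemma 1, the restricted program therefore admits only exchanges in $SP(F)$. ∎

## 7 Conclusions

IBME is exact for all margins precisely when its decompositions never have to trade one line against another. On a fully monitored DC network, this happens only if the network is radial up to star–mesh transforms of its blocks. With one congested line IBME is optimal, while with two it can forgo all cross-zonal value. Its good performance on European data is thus a property of those data. It can be checked without solving SP, through the shadow prices of Corollary 1 or the upper bound provided by CLIP.

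We have not run numerical experiments, and the strength of the CLIP bound on market data remains to be measured. For zonal models, and for fixed susceptances with only some lines critical, Theorem 1 characterizes exactness but does not give a polynomial-time test for it. Finding such a test, and extending the classification to joint upward and downward reserves, are left for future work.

## Appendix A. Deferred Proofs

**Proof of Lemma 1.** Let $x\in SP(F)$ and $g=g^\mu$. Let $y$ be a feasible response to $S=\{z:g_z<t\}$. Then $y_z\le x_z$ on $S$ and $y_z\ge0$ outside $S$. Since $x$ and $y$ both sum to zero,
$$\min(g,t)\cdot x=\sum_{z\in S}(g_z-t)x_z\le\sum_{z\in N}(g_z-t)y_z=g\cdot y\le R(\mu).$$

Conversely, suppose that a scenario $S$ has no feasible response. Let $Y$ be the box given by the three zone-by-zone conditions in the definition of a response. No $y\in Y$ satisfies both the balance equation and the margins. By Farkas' lemma and $F\ge0$, there are $\mu$ and $t$ with
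$$\min_{y\in Y}\sum_z(g^\mu_z-t)y_z>R(\mu).$$
The minimum separates over zones. A zone with $x_z\ge0$ contributes $\min(g_z^\mu-t,0)\,x_z$. An importer contributes either $(g_z^\mu-t)x_z$ or $0$, and both are at most $\min(g^\mu_z-t,0)\,x_z$. The minimum is therefore at most $\min(g^\mu,t)\cdot x$, so (1) fails. ∎

**Proof of Lemma 2.** Suppose that the patterns exist. They sum to $x$, because $x$ is the only response to the set of all importers. Taking $S=\{l:\pm h_k\cdot x^l>0\}$ gives (IBME).

Conversely, take a decomposition satisfying (IBME). Merging patterns with the same importer does not increase the left-hand sides of (IBME), which are sums of sublinear functions. We may thus assume that there is one pattern $x^l$ for each zone $l$, possibly zero, that is nonnegative outside $l$.

Call a zone $l$ *pure* if $x^l=0$, or if $x^i_l=0$ for all $i\ne l$. If $l$ is not pure, the numbers $D=-x^l_l$ and $P=\sum_{i\ne l}x^i_l$ are positive. Put $\eta=\min(D,P)$, and make the simultaneous replacements
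$$x^i\leftarrow x^i+\frac{\eta\,x^i_l}{PD}\,x^l\quad(i\ne l),\qquad x^l\leftarrow\Big(1-\frac\eta D\Big)x^l .$$
The sum is unchanged, and by sublinearity (IBME) still holds. For $i\ne l$, the entry $x^i_l$ is multiplied by $1-\eta/P$, so each $x^i$ remains nonnegative outside $i$. Zone $l$ becomes pure, and zones that were pure remain so.

After at most $n$ steps all zones are pure. The nonzero patterns then belong to the importers of $x$. Each satisfies $x^l_l=x_l$ and vanishes at the other importers. Their partial sums are therefore responses, and these are feasible by (IBME). ∎

**Proof of Theorem 1.** Statement (c) gives $CLIP(F)\subseteq IBME(F)$, and hence (b) by (2). Clearly (b) implies (a). We assume (a) and prove (c).

Let $\mathcal M$ be the set of pairs $(x,c)$, with $x$ an exchange and $c\in\mathbb R^{CNE}$, such that some decomposition of $x$ satisfies $\sum_i|h_k\cdot x^i|\le c_k$ for all $k$. This is a convex cone. It is full-dimensional in the space of such pairs, because every exchange has a decomposition and $c$ can be increased freely. Define the linear forms
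$$I_{\mu,t}(x,c)=|g^\mu-t|\cdot x+\sum_k|\mu_k|\,c_k .$$

*Step 1: one description for each orthant.* Fix signs $\sigma\in\{+1,-1\}^{CNE}$, and let $O_\sigma=\{\mu:\sigma_k\mu_k\ge0\ \forall k\}$. We claim that
$$\mathcal M=\{(x,c):\ I_{\mu,t}(x,c)\ge0\quad\forall\mu\in O_\sigma,\ t\in\mathbb R\}. \tag{6}$$
Membership in either side implies $c_k\ge|h_k\cdot x|$ for all $k$. For the right side, take $\mu=\sigma_ke_k$ and $t$ below or above all entries of $\sigma_kh_k$.

For a pair with this property, give line $k$ the margin $(c_k+\sigma_kh_k\cdot x)/2\ge0$ in direction $\sigma_k$, and an infinite margin in the other direction. Every decomposition of $x$ satisfies
$$2\sum_i(\sigma_kh_k\cdot x^i)_+=\sum_i|h_k\cdot x^i|+\sigma_kh_k\cdot x. \tag{7}$$
So $(x,c)\in\mathcal M$ if and only if $x\in IBME(F)$, which by (a) equals $SP(F)$.

Now apply Lemma 1. Inequality (1) is vacuous for $\mu\notin O_\sigma$. For $\mu\in O_\sigma$ we have
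$$2R(\mu)=\sum_k|\mu_k|c_k+g^\mu\cdot x,\qquad 2\min(g^\mu,t)\cdot x=g^\mu\cdot x-|g^\mu-t|\cdot x .$$
Thus (1) reads $I_{\mu,t}(x,c)\ge0$, which proves (6).

*Step 2: every facet occurs in every description.* Split $O_\sigma\times\mathbb R$ into finitely many polyhedral cones according to the signs of the entries of $g^\mu-t$. On each of them, $I_{\mu,t}$ depends linearly on $(\mu,t)$. Finitely many inequalities therefore suffice in (6), and $\mathcal M$ is a full-dimensional polyhedral cone. Each of its facet inequalities occurs, up to a positive factor, in (6) for every $\sigma$. The factor can be absorbed in $(\mu,t)$.

*Step 3: every facet involves one line.* Let $I_{\mu,t}\ge0$ define a facet. Suppose that $\mu_k\ne0$ and that some other entry of $\mu$ is also nonzero. Let $\mu'$ be obtained from $\mu$ by changing the sign of every entry except $\mu_k$.

By Step 2, the same linear form occurs in the description for an orthant containing $\mu'$. Comparing the coefficients of $c$ shows that $I_{\mu,t}=I_{\mu',t'}$ for some $t'$. Put
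$$a=\mu_kh_k-\frac{t+t'}2,\qquad b=\sum_{j\ne k}\mu_jh_j-\frac{t-t'}2 ,$$
so that $g^\mu-t=a+b$ and $g^{\mu'}-t'=a-b$.

The vectors $|a+b|$ and $|a-b|$ have the same inner product with every exchange, so they differ by a constant vector. One of them is therefore their entrywise maximum, which is $|a|+|b|$. It follows that $|a+b|\cdot x=|a|\cdot x+|b|\cdot x$ for every exchange $x$. This means that
$$I_{\mu,t}=I_{\mu_ke_k,\,(t+t')/2}+I_{\mu-\mu_ke_k,\,(t-t')/2}.$$
Both summands are nonnegative on $\mathcal M$ by (6), so both vanish on the facet. Their coefficients of $c$ show that they are linearly independent. The facet then has codimension at least two, which is a contradiction.

*Step 4: conclusion.* The cone $\mathcal M$ is thus described by the single-line inequalities alone. These read
$$c_k\ge\max_t\big(-|h_k-t|\cdot x\big)=2W_k^+(x)-h_k\cdot x .$$
For any exchange $x$, choose $c$ with equality for all $k$. Then $(x,c)\in\mathcal M$. By (7) with $\sigma_k=+1$, the corresponding decomposition is tight for every critical line. ∎

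## References

Ben-Tal, A., Goryashko, A., Guslitzer, E., and Nemirovski, A. (2004). Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99.

Bertschinger, N., and Rauh, J. (2014). The Blackwell relation defines no lattice. arXiv:1401.3146.

Bertsimas, D., and Goyal, V. (2012). On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14.

Dörfler, F., and Bullo, F. (2013). Kron reduction of graphs with applications to electrical networks. *IEEE Transactions on Circuits and Systems I*, 60.

Gozlan, N., Roberto, C., Samson, P.-M., Shu, Y., and Tetali, P. (2018). Characterization of a class of weak transport-entropy inequalities on the line. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 54.

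Guéant, O. (2026). Convex order beyond dimension one: Projection tests, counterexamples and Gaussian mixtures. arXiv:2610.07404.

Guo, L., Liang, C., Zocca, A., Low, S. H., and Wierman, A. (2021). Line failure localization of power networks, Part I: Non-cut outages. *IEEE Transactions on Power Systems*, 36. arXiv:2005.10199.

Koshevoy, G., and Mosler, K. (1998). Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli*, 4.

Leclère, V. (2026). When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Madani, M., Ruan, Z., and Papavasiliou, A. (2026). Models and algorithms for reserve deliverability in cross-zonal balancing capacity markets. arXiv:2609.00439.

N-SIDE (2022). *Co-optimization of energy and balancing capacity in the European single day-ahead coupling*. Technical report.

Pinelis, I. (2025). Does the convex order between the distributions of linear functionals imply the convex order between the probability distributions over $\mathbb R^d$? arXiv:2510.04269.

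Rothschild, M., and Stiglitz, J. E. (1970). Increasing risk: I. A definition. *Journal of Economic Theory*, 2.

Van Caelenberg, G., Stratigakos, A., and Spyrou, E. (2026). Network-aware reserve procurement via decision-dependent adaptive robust optimization. arXiv:2611.26175.
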